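# A Short Proof that Input Strictly Local Functions Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Chandlee, Eyraud and Heinz (2014) that their state-merging algorithm identifies the Input Strictly Local functions in polynomial time and data. To each state of the learner we attach the string that it has written too early. One equation relates these strings to the target function, every step of the algorithm preserves the equation, and at the end the strings are empty. The proof covers partial functions and uses no theory of canonical transducers. It also repairs the original characteristic sample, which can be too small even for total functions.

## 1 Introduction

This paper reproves the main result (Theorem 8) of Chandlee, Eyraud and Heinz (2014), henceforth CEH. A string function is Input Strictly Local (ISL) when the output contributed by an input symbol depends only on that symbol and a bounded number of its predecessors. CEH introduced these functions to model local phonological processes. Their theorem says that a state-merging algorithm, the ISLFLA, identifies them in the limit from positive examples (Gold, 1967) in polynomial time and data (de la Higuera, 1997).

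The original argument has two stages. It first derives a transducer for the target from the canonical transducer of Oncina and García (1991), by an induction comparing the two machines. It then follows misplaced output down the branches of the learner's prefix tree, through successive merges. We replace the first stage by a telescoping product and the second by an invariant that is checked one step at a time. Call the output that a state has written too early its *lead*. The whole convergence argument is that **the algorithm only merges states with equal leads**.

The simplest earlier route to learnability of the class that we know is that of Jardine et al. (2014). Their algorithm, SOSFIA, is given the states and transitions in advance and computes each output as a quotient of two longest common prefixes. For ISL functions this route needs the automata-theoretic characterization of CEH and a procedure for making a transducer onward without changing its structure. It also does not treat the ISLFLA. Here the few lines of Lemma 1 take the place of both prerequisites. Learnability of the class then needs only Lemmas 1 and 5 (see Remark 1), and the other lemmas give the stronger statement about the ISLFLA itself.

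Several ingredients are borrowed. The telescoping product is the one behind Choffrut's minimal transducer (Choffrut, 2003; see also D'Agostino and Paradiso, 2026). Our invariant has the form of his condition for a morphism of transducers. Fixing a common prefix with two examples is customary in work on the algorithm OSTIA and its successors (Oncina et al., 1993; Jardine et al., 2014), and Lemma 2 is a familiar property of state merging (de la Higuera, 2010). Our contribution is to use the morphism condition as a loop invariant of the ISLFLA.

We fix notation in §2 and build the target transducer in §3. In §4 we state the algorithm, with two conventions for steps that its pseudo-code leaves unsettled, prove the theorem, and show by example why the original sample must be changed. §5 concludes.

## 2 Preliminaries

Let $\Sigma$ and $\Gamma$ be finite alphabets and $\lambda$ the empty string. If $w=uv$, then $u^{-1}w=v$. The longest common prefix of a nonempty set of strings is written $\mathtt{lcp}$. It satisfies $\mathtt{lcp}(vx,vy)=v\,\mathtt{lcp}(x,y)$. Strings are ordered by length and then alphabetically. Functions $f:\Sigma^*\to\Gamma^*$ may be partial and are identified with their graphs. A *sample* of $f$ is a finite set $D\subseteq f$.

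A transducer has finitely many states, one of them initial, and edges $(t,a,x,r)$ that lead from $t$ to $r$, read $a$ and write $x\in\Gamma^*$. Final outputs are treated as edges that read an end marker $\#\notin\Sigma$ and lead to a common *sink*, which we do not count as a state. The transducer is *subsequential* (an SFST) if no two edges have the same source and input symbol. It then maps $w$ to the output of the path that reads $w\#$ from the initial state, if there is such a path.

For a function $S$, finite or not, let $P_S$ consist of $\lambda$ and all prefixes of the strings $w\#$ with $w\in\mathtt{dom}(S)$. Put $\ell_S(\lambda)=\lambda$, and for the other $u\in P_S$ put

$$\ell_S(u)=\mathtt{lcp}\{S(w)\mid w\in\mathtt{dom}(S),\ u\text{ is a prefix of }w\#\}.$$

Then $\ell_S(u)$ is a prefix of $\ell_S(ua)$, and $\ell_S(w\#)=S(w)$. If $S\subseteq S'$, then $\ell_{S'}(u)$ is a prefix of $\ell_S(u)$.

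The *tails* of $u\in\Sigma^*$ are

$$\mathtt{tails}_f(u)=\{(y,\ \mathtt{lcp}(f(u\Sigma^*))^{-1}f(uy))\mid uy\in\mathtt{dom}(f)\}.$$

## 3 Input Strictly Local Functions

Fix $k$. For $u\in\Sigma^*$, the *suffix* $s(u)$ is the string of the last $k-1$ symbols of $u$, or $u$ itself if it is shorter. Let $s(u\#)$ be the sink. Note that $s(ua)$ depends only on $s(u)$ and $a$.

**Definition 1** (ISL function). *A function $f$ is $k$-ISL if $\mathtt{tails}_f(u)=\mathtt{tails}_f(v)$ for all $u,v\in P_f\cap\Sigma^*$ with $s(u)=s(v)$. It is ISL if it is $k$-ISL for some $k$.*

CEH impose this condition on all $u,v\in\Sigma^*$, so their class is contained in ours. As in their paper, the learner knows $k$. We take $k\ge2$, which loses no function because 1-ISL functions are 2-ISL. (The restriction is needed: $a^i\mapsto ba^i$ is 1-ISL, but no one-state SFST computes it.)

The functions are represented by *$k$-ISL transducers*. These are the SFSTs whose states are strings of length less than $k$, whose initial state is $\lambda$, and in which an edge reading $a$ from $t$ leads to $s(ta)$.

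From now on $f$ is $k$-ISL. For $ua\in P_f$, where $a\in\Sigma\cup\{\#\}$, define

$$c(u,a)=\ell_f(u)^{-1}\ell_f(ua).$$

Let $\mathcal T_f$ have the states $s(u)$ for $u\in P_f\cap\Sigma^*$, the initial state $\lambda$, and the edge set $\{(s(u),a,c(u,a),s(ua))\mid ua\in P_f\}$.

**Lemma 1.** *For $u\in P_f\cap\Sigma^*$, both the existence and the value of $c(u,a)$ depend only on $s(u)$ and $a$. The machine $\mathcal T_f$ is a $k$-ISL transducer that reads exactly the strings $u\in P_f$, and writes $\ell_f(u)$ on reading $u$. In particular, it computes $f$.*

*Proof.* Only $\lambda$ has suffix $\lambda$. For $u\neq\lambda$,

$$c(u,a)=\mathtt{lcp}\{v\mid (y,v)\in\mathtt{tails}_f(u),\ y\#\text{ begins with }a\},$$

and $c(u,a)$ exists exactly when this set is nonempty. This proves the first claim. Hence $\mathcal T_f$ is deterministic, and it can read $a$ from $s(u)$ exactly when $ua\in P_f$. The outputs telescope, since $\ell_f(u)\,c(u,a)=\ell_f(ua)$. □

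Let $n$ be the number of states of $\mathcal T_f$. Every $k$-ISL transducer for $f$ has these states, since it must read each $u\in P_f$. Let $Q$ consist of the least input string leading to each state. A prefix of such a string is again least for its own state. So $Q$ is closed under prefixes, and its members have length less than $n$.

## 4 Learning Input Strictly Local Functions

### 4.1 The Algorithm

The ISLFLA starts from the prefix tree of a sample $D$, whose *nodes* are the strings in $P_D\cap\Sigma^*$. It makes the tree *onward* by moving common prefixes of outputs from the leaves towards the root. The string moved out of a node $u\ne\lambda$ is $\ell_D(u)$. So in the onward tree, for each $ua\in P_D$, the edge reading $a$ from $u$ writes

$$\ell_D(u)^{-1}\ell_D(ua).$$

The algorithm then merges states, so each later state is a set of nodes. Call a node *short* if it is the least node with its suffix. A state is *short* if it contains a short node, and *long* otherwise.

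To *push back* $v$ along an edge $(t,a,zv,r)$ is to replace its output by $z$ and to prefix $v$ to the output of every edge leaving $r$. Pushing back $\lambda$ does nothing.

```
τ ← the onward prefix tree of D
while τ has a long state:
    q ← the long state with the least node
    merge q with the short state that has the same suffix
    while τ has two edges (t,a,x,r) and (t,a,y,r'):
        if a = # and x ≠ y: exit
        z ← lcp(x,y)
        push back z⁻¹x along the first edge and z⁻¹y along the second
        merge r with r', and identify the two edges
return τ, naming each state by its suffix
```
*Algorithm 1: The ISLFLA. An exit reports insufficient data and counts as returning the empty function.*

We adopt two conventions.

1. CEH merge the state of $u$ with the node $s(u)$. If that node exists, it is the short node with this suffix. If it does not, their step is undefined, and we still use the short node.
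2. A nonempty string may be pushed back along an edge only if no other edge has the same target. Otherwise the algorithm exits. OSTIA has a check of this kind, but the pseudo-code of CEH omits it. Without it, pushback corrupts the outputs of other paths and is ill defined on loops.

For a target in the class of CEH, neither convention comes into play once the sample contains our characteristic sample. They serve to define the run, and bound its time, on deficient samples.

### 4.2 Learning Results

**Definition 2** (Identification in polynomial time and data). *A sample $C$ of $f$ is* characteristic *for an algorithm if, on every sample $D$ with $C\subseteq D\subseteq f$, the algorithm returns a transducer computing exactly $f$. The algorithm* identifies a class in polynomial time and data *if it runs in time polynomial in the size of its sample, and each function in the class has a characteristic sample of size polynomial in the size of any of its representations.*

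**Definition 3** (Sufficient sample). *A sample $D$ of $f$ is* sufficient *if, whenever $q\in Q$, $a\in\Sigma\cup\{\#\}$ and $qa\in P_f$, we have $qa\in P_D$ and $\ell_D(qa)=\ell_f(qa)$.*

Enlarging $D$ can only shorten $\ell_D(u)$, and never below $\ell_f(u)$. So any sample containing a sufficient one is sufficient.

If $D$ is sufficient, then $Q\subseteq P_D\subseteq P_f$, so the short nodes are exactly the members of $Q$. Under the definition of CEH, a node $u\neq\lambda$ and its suffix $s(u)$ have the same nonempty tails. Then $s(u)\in Q$, and the first convention is not used.

The next lemma holds for every sample.

**Lemma 2.** *Throughout the run, all nodes of a state have the same suffix, and each long state has exactly one incoming edge.*

*Proof.* Both claims hold in the tree. An outer merge joins states with equal suffixes and yields a short state. An inner merge joins two $a$-successors of one state, so their suffixes are equal. If both are long, their two incoming edges become one. □

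Every state is reachable from the root, and no edge enters the root. So an edge that is the only one entering its target is never a loop.

**Lemma 3** (Convergence). *On a sufficient sample $D$, the ISLFLA returns $\mathcal T_f$.*

*Proof.* Give each node $u$ the *lead* $e(u)=\ell_f(u)^{-1}\ell_D(u)$, and give the sink the lead $\lambda$. By sufficiency, the nodes in $Q\cup Q\Sigma$ have empty leads. Every edge $(t,a,x,r)$ of the onward tree satisfies

$$e(t)\,x=c(t,a)\,e(r), \tag{$*$}$$

since both sides equal $\ell_f(t)^{-1}\ell_D(ta)$. By Lemmas 1 and 2, $c(t,a)$ still makes sense when $t$ is a merged state.

We maintain $(*)$ throughout the run, changing a lead only by shortening it and merging only states with equal leads. Such a merge preserves $(*)$, with the merged state inheriting the common lead. Consequently, a state containing a node of $Q\cup Q\Sigma$ always has empty lead. This includes every short state.

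*Outer merges.* Let $ua$ be the least node of the chosen long state $q$. The smaller node $u$ lies in a short state, together with some $v\in Q$. By Lemma 1 and sufficiency, $va$ is a node. Since $\tau$ is deterministic at this point, $va$ lies in $q$. So $q$ has empty lead, as does the short state it joins.

*Inner merges.* Consider edges $(t,a,zx',r)$ and $(t,a,zy',r')$, where $z$ is the $\mathtt{lcp}$ of their outputs. Let $g=\mathtt{lcp}(e(r),e(r'))$. Taking the $\mathtt{lcp}$ of the two instances of $(*)$ gives

$$e(t)\,z=c(t,a)\,g. \tag{$**$}$$

Substituting this into those instances and cancelling $c(t,a)$ gives

$$e(r)=gx',\qquad e(r')=gy'.$$

If $a=\#$, both leads are empty, so $x'=y'=\lambda$ and there is no exit.

If $x'\ne\lambda$, then $r$ has a nonempty lead and so is long. By Lemma 2, the pushback of $x'$ is permitted. After it, shorten the lead of $r$ from $gx'$ to $g$. The one edge entering $r$ satisfies $(*)$ by $(**)$. On an edge leaving $r$, the left side of $(*)$ is unchanged, because $x'$ has moved from the end of the lead to the start of the output. The same applies to $y'$ and $r'$. So $r$ and $r'$ both have lead $g$ when they are merged.

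*The result.* Each round of either loop removes a state or an edge, so the run ends. Then $\tau$ is deterministic, all states are short, and all leads are empty. By $(*)$, the edge reading $a$ from $t$ writes $c(t,a)$, so every edge of $\tau$ is an edge of $\mathcal T_f$. Conversely, every edge of $\mathcal T_f$ comes from some $qa\in P_f$ with $q\in Q$, and it is present because $qa\in P_D$. □

For the time bound, let $N$ be the number of nodes of the prefix tree, and let $M\geq1$ bound the lengths of the outputs in the sample.

**Lemma 4** (Polynomial time). *Given the prefix tree of any sample, the ISLFLA halts in time $\mathcal O(N(M+k|\Sigma|))$.*

*Proof.* The tree has at most $2N$ edges. Making it onward costs $\mathcal O(NM)$. Linking each node to the short node with its suffix, through a trie of suffixes, costs $\mathcal O(Nk|\Sigma|)$. The successive states $q$ are found in one scan of the nodes, since a short state never becomes long.

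Merges and permitted pushbacks keep each pair $(w\#,D(w))$ as the label of a path, and every edge lies on such a path. Tie each edge to one position on one such path. Its output is then a factor of $D(w)$, stored as two indices, and pushback only moves these indices left. So each output has length at most $M$ and changes at most $2M$ times. All pushbacks together cost $\mathcal O(NM)$.

There are $\mathcal O(N)$ rounds, each with at most one $\mathtt{lcp}$, costing $\mathcal O(M)$, and at most one merge. Distinct short states have distinct suffixes, so one of two merged states is long. To merge them, redirect its single incoming edge and concatenate the lists of outgoing edges symbol by symbol, recording the lists with several entries. This costs $\mathcal O(|\Sigma|)$. □

For the data bound, take any SFST computing $f$. Let $p$ bound the lengths of its final outputs, and let $m\ge1$ bound the lengths of its other outputs.

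**Lemma 5** (Polynomial data). *There is a sufficient sample of size $\mathcal O(n|\Sigma|(nm+p))$.*

*Proof.* We choose at most two examples for each string $u=qa$ in Definition 3. If $a=\#$, we take $(q,f(q))$.

Otherwise, by Lemma 1, the paths of $\mathcal T_f$ from $s(u)$ to the sink write the strings $\ell_f(u)^{-1}f(uy)$ with $uy\in\mathtt{dom}(f)$. Their $\mathtt{lcp}$ is $\lambda$. So either one path writes $\lambda$, or two paths write strings with different first letters. In the first case, delete all cycles from the path. In the second, keep the first edge with nonempty output on each path, and delete the cycles from the part before it and from the part after it. This preserves the first letters.

Each resulting path reads some $y\#$ with $|y|<2n$. Put the pairs $(uy,f(uy))$ in the sample. The $\mathtt{lcp}$ of their outputs is $\ell_f(u)$, as required.

In all there are at most $n(2|\Sigma|+1)$ pairs. Each input has length less than $3n$, so each output has length at most $3nm+p$. □

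**Theorem 1.** *For every $k\ge2$, the ISLFLA identifies the $k$-ISL functions, total or partial, in polynomial time and data.*

*Proof.* By Lemma 3, the sample of Lemma 5 is characteristic. Its size is polynomial in the size of any $k$-ISL transducer for $f$, since such a transducer has at least $n$ states. Lemma 4 bounds the time. □

The time bound lies within the $\mathcal O(NMk|\Sigma|)$ stated by CEH. For a fixed alphabet the data bound is $\mathcal O(n^2m+np)$, as theirs is. If the alphabet varies, our $n^2m$ term has an extra factor $|\Sigma|$. Their bound, however, measures a sample that is not always characteristic (§4.3).

**Remark 1.** If any learner will do, Lemmas 2–4 can be skipped. Keep only the edges of the onward tree that leave short nodes, and replace each node $u$ by $s(u)$. On a sufficient sample the result is $\mathcal T_f$, directly by Definition 3. This is essentially SOSFIA, with the transitions also taken from the data.

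### 4.3 Demonstration

Let $\Sigma=\{a,b\}$ and $f(w)=B^jA$, where $j$ counts the occurrences of $b$ in $w$ outside the last position. The tails of a nonempty string depend only on its last symbol, so this total function is 2-ISL. Let $D$ consist of the examples with inputs of length at most 3. It contains the *seed* of CEH (their Definition 8), whose inputs have length at most $k+1$.

Since $f(a)=A$ and $f(aba)=BA$, we have $\ell_D(a)=\lambda$. Since $f(aa)=f(aaa)=f(aab)=A$, we have $\ell_D(aa)=A$. So in the onward tree, the final output of $a$ is $A$ and that of $aa$ is $\lambda$. The first merge joins these two nodes. From then on, pushback can only prefix the same string to both final outputs, so they never agree. The algorithm therefore fails, with or without our conventions. Thus the seed is not always characteristic, contrary to Lemma 2 of CEH. The cause is that $aa$ has lead $A$, while $a$ has lead $\lambda$.

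Adding the inputs $aaba$ and $baba$ makes the sample sufficient. The node $aaa$ still has lead $A$, but this is harmless. Merging $aa$ with $a$ creates the edges $(a,a,\lambda,a)$ and $(a,a,A,aaa)$. Pushback then moves exactly the lead $A$ onto the final output of $aaa$, which now agrees with that of $a$.

## 5 Conclusion

The ISLFLA converges because it preserves equation $(*)$. A sufficient sample empties the leads of the states that the outer loop merges, and pushback equalizes the leads of the states that the inner loop merges. Strict locality is needed only to ensure that strings with equal suffixes have equal tails, and that their suffixes stay equal when a symbol is appended. We expect the same argument to apply to other classes whose states can be computed from the input, such as tier-based ones.
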